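\documentclass[leqno,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Unif}{\operatorname{Unif}}

\begin{document}

\begin{center}
{\sc The Bayes Risk of a Conditional Density: Which Sequences Occur}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\small {\sc Abstract.} For dominated Bayesian models on standard Borel spaces and the squared total variation loss, we find all sequences $(b_n)$ that occur as the minimal Bayes risk in estimating a conditional density from $n$ observations. Apart from zero, they are the sequences that start below $1$, stay constant up to some index, and then fall to $0$ with $b_n-b_{n+1}\ge c^n$ for some $c>0$. The posterior predictive conditional density need not attain $b_n$. Its risk is at most $b_n(2-\sqrt{b_n})^2$, and along every possible sequence this bound is sharp at all sample sizes at once.}
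\end{quote}

\noindent{\em AMS Subject Class.} (2020): 62C10, 62F15, 62G07\\
{\em Key words and phrases:} Bayes risk, conditional density, posterior predictive distribution, learning curve.

\section{Introduction.}

Nogales (2022d) studies the posterior predictive conditional density in a dominated, identifiable Bayesian model on standard Borel spaces. His Theorem 1 makes two assertions about its Bayes risk $r_n$ under the squared total variation loss. The first is that $r_n\to0$. The second, taken from Nogales (2022b) and modelled on Nogales (2022a), is that $r_n$ equals the minimal Bayes risk $b_n$. This paper determines how much can be said on each point under the same hypotheses.

On the first point, Theorem 1 below lists all possible sequences $(b_n)$. Besides monotonicity, convergence and $b_1<1$, there is exactly one constraint: once the risk has begun to fall, every further observation lowers it, and by at least a geometric amount. Example 3 shows that this constraint comes from domination. The second assertion is false as soon as the response can take three values (Example 1). Theorem 2 replaces it by
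$$b_n\le r_n\le b_n\big(2-\sqrt{b_n}\big)^2$$
and shows that the upper bound cannot be improved, even if the whole sequence $(b_n)$ is known. In particular $r_n/b_n$ can tend to $4$. For a binary response the posterior predictive estimator is optimal, and Theorem 3 lists its possible risk sequences.

The closest earlier results that we know concern rates rather than exact values. Devroye (1983) and Birg\'e (1986) show that density estimators can converge arbitrarily slowly. Bousquet et al.\ (2021) find an exponential floor and arbitrarily slow rates in classification, and H{\o}gsgaard et al.\ (2026) do so for squared loss regression. Attias et al.\ (2024) realize many prescribed rates under absolute loss. In the Bayesian setting the minimal risk is known to be monotone; see Xu and Raginsky (2022), who also give upper bounds. The worth of additional observations was studied by Le Cam (1974) and, asymptotically for finitely many states and actions, by Moscarini and Smith (2002). Here the lower bound on each decrement holds in every dominated model, and the converse matches a given sequence term by term.

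Several tools are borrowed. The lower bound combines the inequality of Efron and Stein (1981) with Le Cam's two-point method. The constructions use the secret sharing scheme of Shamir (1979); polynomial codes play a similar part for average entropy functions in Chen et al.\ (2009). Both the inequality and the scheme are recalled in the Appendix. The weaker bound $r_n\le4b_n$ is a standard consequence of the triangle inequality, and our sharp form is an $L^2$ relative of the bound $2b-b^2$ of Cover and Hart (1967). We do not treat the unsquared loss. In our constructions the law of the covariate may depend on the parameter, as it does in the examples of Nogales (2022d).

\section{The framework.}

A {\em model} consists of standard Borel spaces $(\Omega_1,\mathcal A_1)$ and $(\Omega_2,\mathcal A_2)$, a prior $Q$ on a Borel subset $\Theta$ of a Polish space, and an identifiable family $\{R_\theta\}$ of probabilities on $\Omega_1\times\Omega_2$ with jointly measurable densities $f_\theta$ relative to a product $\mu=\mu_1\times\mu_2$ of $\sigma$-finite measures. These are the hypotheses of Nogales (2022d). We may take $\mu_1$ and $\mu_2$ to be probabilities. Let $\varphi_\theta$ be the density of the first marginal of $R_\theta$, and $R_\theta(\cdot|x)$ the conditional law of the second coordinate.

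Draw $\theta$ from $Q$ and then, independently given $\theta$, draw $Z_i=(X_i,Y_i)$, $i\ge0$, from $R_\theta$. The data and the target are
$$D_n:=(X_0,Z_1,\dots,Z_n),\qquad P:=R_\theta(\cdot|X_0).$$
Write $\|a-a'\|:=\sup_A|a(A)-a'(A)|$. For probabilities this is one minus the {\em overlap} $\int a\wedge a'$. An estimator is a Markov kernel $M(D_n)$, its loss is $L=\|M(D_n)-P\|$, and its risk is $EL^2$. The posterior predictive conditional distribution is $M_n^*=E(P|D_n)$ (Nogales (2022b), Lemma 1). For $n\ge1$ put
$$b_n:=\inf_M E\|M(D_n)-P\|^2,\qquad r_n:=E\|M_n^*-P\|^2 .$$
Replacing the $\mu_2$-singular part of an estimate by a multiple of $\mu_2$ cannot increase its loss. So, among estimators that are probability densities, the corresponding risks for the squared $L^1$ loss are $4b_n$ and $4r_n$.

The sequence $(b_n)$ is nonincreasing, and by convexity randomized estimators cannot do better than $b_n$. Also $b_1<1$, because the constant estimator $\mu_2$ has loss less than $1$. Finally,
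\begin{equation}\label{cons}
b_n\le r_n\longrightarrow0 .
\end{equation}
This is the consistency part of Theorem 1 of Nogales (2022d). It rests on the theorems of Doob and L\'evy and does not use the optimality assertion.

A model is {\em finite} or {\em countable} if $\Theta$, $\Omega_1$ and $\Omega_2$ are. Such models can always be made identifiable by merging parameters with the same $R_\theta$, which changes no risk.

Consider countably many finite models with risks $b_n^j,r_n^j$ and weights $w_j\ge0$, of total {\em mass} $\sum_jw_j\le1$. Their {\em combination} is the following countable model. The prior selects the $j$th model with probability $w_j$, and gives the remaining probability to a model with one parameter value. The label $j$ is appended to the covariate, and the response spaces are regarded as subsets of $\{0,1,2,\dots\}$. If no component has a covariate, we append the label to the response instead. In either case $D_n$ reveals the label, and nothing is gained by placing mass outside the response space of the selected component. Hence
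\begin{equation}\label{sum}
b_n=\sum_jw_jb_n^j,\qquad r_n=\sum_jw_jr_n^j .
\end{equation}

Throughout, $\Delta t_n:=t_n-t_{n+1}$, $[K]:=\{1,\dots,K\}$, and
$$\psi(u):=u(2-\sqrt u)^2,\qquad 0\le u\le1 .$$
Since $\psi'(u)=2(1-\sqrt u)(2-\sqrt u)$, the function $\psi$ is strictly increasing and concave, and $\psi'\le4$.

\begin{definition}
A sequence $(t_n)_{n\ge1}$ is {\em feasible with index} $k\ge1$ if $t_n\to0$, $1>t_1=\dots=t_k$, and there is $c\in(0,1)$ such that $\Delta t_n\ge c^n$ for all $n\ge k$.
\end{definition}

\section{The possible sequences of risks.}

We first look for the constraints on $(b_n)$. If one more observation is nearly useless, then the loss of a good estimator hardly depends on the sample. On the other hand, a misleading sample is at worst exponentially unlikely. The first lemma makes this precise. All lemmas are proved in Section 4.

\begin{lemma}\label{lower}
In any model the following hold for $n\ge1$.
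\begin{itemize}
\item[(i)] The loss $L$ of any estimator based on $D_n$ satisfies
$$E\Var(L|\theta,X_0)\le2n\,(EL^2-b_{n+1}).$$
\item[(ii)] If $b_n=b_{n+1}$, then $b_1=b_n$.
\item[(iii)] If $b_1>0$, there are $\kappa,\delta>0$, independent of $n$, such that every estimator based on $D_n$ with $EL^2\le\kappa$ has $E\Var(L|\theta,X_0)\ge2\kappa\delta^n$.
\item[(iv)] If $\Omega_2=\{0,1\}$, then $r_n=b_n<1/4$, and $b_n=b_{n+1}$ implies $b_n=0$.
\end{itemize}
\end{lemma}

Suppose that $b_1>0$. By \eqref{cons}, $b_n<\kappa$ for large $n$. For such $n$, apply (i) and (iii) to estimators whose risks decrease to $b_n$. This gives
$$\Delta b_n\ge\kappa\delta^n/n .$$
So only finitely many decrements vanish, and by (ii) those that vanish form an initial segment. Therefore $(b_n)$ is feasible.

The next lemma compares $r_n$ with $b_n$.

\begin{lemma}\label{ch}
Let $F$ be a random probability measure with a jointly measurable density relative to a fixed $\sigma$-finite measure. For every probability measure $a$,
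$$E\|F-EF\|^2\le\psi\big(E\|F-a\|^2\big).$$
\end{lemma}

Apply it conditionally on $D_n$, with $a=M(D_n)$. Jensen's inequality gives $r_n\le\psi(EL^2)$ for every estimator, and hence
\begin{equation}\label{upper}
r_n\le\psi(b_n)\le4b_n .
\end{equation}

For the converse we need finite models that follow a prescribed curve approximately and then drop abruptly. We also need a way to remove the errors of approximation.

\begin{lemma}\label{block}
Let $1\le k\le N$, $\ 1>s_1=\dots=s_k\ge\dots\ge s_N>0$ and $\gamma>0$. There is a finite model in which $b_1=\dots=b_k$ exactly,
$$|b_n-s_n|\le\gamma\ \text{ and }\ |r_n-\psi(s_n)|\le\gamma\quad(n\le N),\qquad b_n\le\gamma^n\quad(n>N).$$
\end{lemma}

\begin{lemma}\label{mix}
Let $(t_n)$ be feasible with index $k$ and let $0<\varepsilon<1$. For each $j\ge k$ take a finite model with minimal risks $b_n^j$, and put $H_j:=b_j^j-b_{j+1}^j$. Suppose that
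$$H_j>0,\qquad \sum_{j\ge k}\frac{\Delta t_j}{H_j}\le1,\qquad \Delta b_n^j\le\varepsilon\,\Delta t_n\quad(n\ge1,\ n\ne j).$$
Then there are weights $0\le w_j\le\Delta t_j/H_j$ such that $\sum_jw_jb_n^j=t_n$ for all $n\ge1$.
\end{lemma}

Let $(t_n)$ be feasible with index $k$ and constant $c$. Fix $0<\varepsilon<1$, a number $m\le1$, and heights $h_j\in(0,1)$ with $\sum_{j\ge k}\Delta t_j/h_j<m$. For each $j\ge k$ apply Lemma \ref{block}, with both of its indices equal to $j$ and $s_1=\dots=s_j=h_j$. Then $\Delta b_n^j=0$ for $n<j$. Note that $\psi(h)>4(1-\sqrt h)h$. So, taking $\gamma=\gamma_j$ small enough, we get $H_j>0$ and
$$\sum_{j\ge k}\frac{\Delta t_j}{H_j}<m,\qquad b_n^j\le(\varepsilon c)^n\ \ (n>j),\qquad r_n^j\ge4\big(1-\sqrt{h_j}\big)b_n^j\ \ (n\le j).$$
Lemma \ref{mix} now gives a combination of mass less than $m$ with $b_n=t_n$ for all $n$. The components with $j<n$ exist only if $n>k$, and then they contribute at most $(\varepsilon c)^n\le\varepsilon^nt_n$ to $b_n$. By \eqref{sum},
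\begin{equation}\label{ratio}
r_n\ge4\Big(1-\sup_{j\ge\max(n,k)}\sqrt{h_j}\Big)(1-\varepsilon^n)\,t_n .
\end{equation}
Since $\Delta t_j/\sqrt{t_j}\le2(\sqrt{t_j}-\sqrt{t_{j+1}})$, the following two choices of heights are available.
\begin{itemize}
\item[(A)] If $t_1<m$, take $h_j=h$ for $j\le J$ and $h_j=\sqrt{t_j}$ for $j>J$, where $h<1$ and $J\ge k$ satisfy $t_1/h+2\sqrt{t_{J+1}}<m$.
\item[(B)] If $2\sqrt{t_1}<m$, take $h_j=\sqrt{t_j}$ for all $j$. Then \eqref{ratio} gives $r_n\ge4(1-t_1^{1/4})(1-\varepsilon)t_n$ for all $n$.
\end{itemize}
In both cases $r_n/t_n\to4$, by \eqref{upper} and \eqref{ratio}. Choice (A) with $m=1$ applies to every feasible sequence, and the zero sequence comes from a model with one parameter value. This completes the proof of the first theorem.

\begin{theorem}\label{main}
A sequence $(t_n)_{n\ge1}$ is the sequence of minimal Bayes risks, under the squared total variation loss, of a model in the sense of Section 2 if and only if it is identically zero or feasible. The model can always be taken countable.
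\end{theorem}

We next show that \eqref{upper} can be nearly an equality for all $n$ together. Fix a feasible $(t_n)$ with index $k$ and constant $c$, and let $0<\varepsilon<1$. Choose $N\ge k$ so that $\sigma:=t_{N+1}$ satisfies
$$\sigma\le\varepsilon^4,\qquad 2\sqrt\sigma<\varepsilon(1-t_1)/2 .$$
Put $s_n:=(t_n-\sigma)^+$, so that $t_n=s_n+\min(t_n,\sigma)$. The model will have three parts.

The first part has weight $1-\varepsilon$. It is the model of Lemma \ref{block} for $s_1,\dots,s_N$, with risks $b_n^0,r_n^0$. We take $\gamma$ so small that $|b_1^0-s_1|<\varepsilon(1-t_1)/2$ and
$$|b_n^0-s_n|\le(\varepsilon c/4)^n,\qquad r_n^0\ge(1-\varepsilon)\psi(s_n)\qquad(n\ge1).$$

The second part realizes the sequence $t_n':=(1-\varepsilon)\min(t_n,\sigma)$, which is feasible with index $N+1$. By (B) this needs mass less than $\varepsilon(1-t_1)/2$, and the predictive risks are at least $4(1-\varepsilon)^3\min(t_n,\sigma)$.

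The third part realizes the remainder
$$e_n:=t_n-t_n'-(1-\varepsilon)b_n^0=\varepsilon t_n+(1-\varepsilon)(s_n-b_n^0).$$
We have $e_n\to0$ and $e_1=\dots=e_k<\varepsilon(1+t_1)/2$. For $n\ge k$,
$$\Delta e_n\ge\varepsilon c^n-2(\varepsilon c/4)^n\ge\varepsilon c^n/2 .$$
So $(e_n)$ is feasible, and by (A) it needs mass less than $\varepsilon(1+t_1)/2$.

The three masses add up to less than $1$. In the combination of all the components, $b_n=t_n$. Since $\psi'\le4$,
$$r_n\ge(1-\varepsilon)^3\big(\psi(s_n)+4\min(t_n,\sigma)\big)\ge(1-\varepsilon)^3\psi(t_n).$$
Moreover $b_n^0=o(t_n)$, while in the other two parts the ratio of the two risks tends to $4$. As $\varepsilon$ is arbitrary, we reach the following conclusion.

\begin{theorem}\label{sharp}
In every model, $b_n\le r_n\le b_n(2-\sqrt{b_n})^2$ for all $n\ge1$. Conversely, for every feasible $(t_n)$ and every $\varepsilon>0$ there is a countable model in which
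$$b_n=t_n\quad\text{and}\quad r_n\ge(1-\varepsilon)\,t_n(2-\sqrt{t_n})^2\qquad\text{for all }n\ge1,$$
and $r_n/b_n\to4$.
\end{theorem}

It remains to examine the other extreme, $r_n=b_n$.

\begin{lemma}\label{simple}
Let $j\ge1$, $\gamma>0$ and $H\in\{1/4,1\}$. There is a finite model with $r_n=b_n$ for all $n$, $|b_n-H|\le\gamma$ for $n\le j$, and $b_n\le\gamma^n$ for $n>j$. If $H=1/4$ it has $\Omega_2=\{0,1\}$, and if $H=1$ its space $\Omega_1$ is a single point.
\end{lemma}

Let $(t_n)$ be feasible with index $1$ and $t_1<H$. For each $j\ge1$ take the model of Lemma \ref{simple} with
$$\gamma\le\min\Big\{\frac c2,\ \frac{H-t_1}2,\ \frac14\min_{n\le j}\Delta t_n\Big\}.$$
Then $H_j\ge t_1$, and $\Delta b_n^j\le\Delta t_n/2$ for $n\ne j$. So Lemma \ref{mix} gives a combination with $r_n=b_n=t_n$. Together with Theorem \ref{main} and Lemma \ref{lower}(iv), this yields the last theorem.

\begin{theorem}\label{bin}
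{\rm(a)} A nonzero sequence $(t_n)$ is the risk sequence $(r_n)$ of a model with $\Omega_2=\{0,1\}$ if and only if it is feasible with index $1$ and $t_1<1/4$.

{\rm(b)} For every feasible sequence with index $1$ there is a countable model without covariate in which $r_n=b_n=t_n$ for all $n\ge1$.
\end{theorem}

\section{Proof of the Lemmas.}

\begin{proof}[Proof of Lemma \ref{lower}]
Let $L,L'$ be the losses of two estimators based on $D_l$. Their average has loss at most $(L+L')/2$ and risk at least $b_l$. By the parallelogram identity,
\begin{equation}\label{par}
E(L-L')^2\le2(EL^2-b_l)+2(EL'^2-b_l).
\end{equation}

(i) Let $L^{(i)}$ be the loss of the given estimator when $Z_i$ is replaced by $Z_{n+1}$. It has the same law as $L$, so \eqref{par} with $l=n+1$ gives $E(L-L^{(i)})^2\le4(EL^2-b_{n+1})$. Now apply the Efron--Stein inequality conditionally on $(\theta,X_0)$.

(ii) Take estimators $M_j$ based on $D_n$ whose risks tend to $b_n$, and write their losses as $L_j(\theta,X_0,Z_1,\dots,Z_n)$. By \eqref{par} the losses converge in $L^2$. By (i) the limit is a function $\ell(\theta,X_0)$, and $E\ell^2=b_n$. Passing to a subsequence, we may assume that the convergence is almost sure. Thus
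\begin{equation}\label{ae}
L_j(\theta,x,z)\to\ell(\theta,x)\quad (Q\times\mu_1\times\mu^n)\text{-a.e. on }\Big\{\varphi_\theta(x)\prod_{i=1}^nf_\theta(z_i)>0\Big\}.
\end{equation}

We now build an artificial sample from a single observation. Take a refining sequence of finite partitions generating $\mathcal A_1\times\mathcal A_2$, and let $C_s(z)$ be the cell of the $s$th partition that contains $z$. Almost surely $\mu(C_s(Z_1))>0$. Draw $W_1,\dots,W_n$ independently from $\mu(\cdot|C_s(Z_1))$, and let $G_s$ be the event that $f_\theta(W_i)>0$ for all $i$.

The law of $(\theta,X_0,W)$ is absolutely continuous with respect to $Q\times\mu_1\times\mu^n$. By \eqref{ae}, $L_j(\theta,X_0,W)\to\ell(\theta,X_0)$ almost surely on $G_s$. Since $M_j(X_0,W)$ is a randomized estimator based on $D_1$,
$$b_1\le\limsup_jEL_j(\theta,X_0,W)^2\le b_n+\Pr(G_s^c).$$
For each $\theta$, L\'evy's theorem gives $\mu(f_\theta>0\,|\,C_s(z))\to1$ for $\mu$-almost every $z$ with $f_\theta(z)>0$, that is, for $R_\theta$-almost every $z$. Hence
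$$\Pr(G_s)=E\big[\mu(f_\theta>0\,|\,C_s(Z_1))^n\big]\to1,$$
and $b_1\le b_n$.

(iii) Put $\alpha(\theta,\theta'):=\int f_\theta\wedge f_{\theta'}\,d\mu$ and $d(\theta,\theta',x):=\|R_\theta(\cdot|x)-R_{\theta'}(\cdot|x)\|$. Let $\rho$ be the measure with density $\varphi_\theta(x)\wedge\varphi_{\theta'}(x)$ relative to $Q\times Q\times\mu_1$. Its marginals in $(\theta,x)$ and in $(\theta',x)$ are at most the law of $(\theta,X_0)$.

We claim that $\rho(\alpha>0,\,d>0)>0$. Draw $\theta'$ from the posterior given $D_1$. The joint density of $(\theta,\theta',X_0,Z_1)$ is
$$\frac{\varphi_\theta(x)f_\theta(z)\,\varphi_{\theta'}(x)f_{\theta'}(z)}{\int\varphi_\vartheta(x)f_\vartheta(z)\,dQ(\vartheta)} .$$
So the law of $(\theta,\theta',X_0)$ is absolutely continuous with respect to the restriction of $\rho$ to $\{\alpha>0\}$. If the claim failed, the randomized estimator $R_{\theta'}(\cdot|X_0)$ would have risk $0$, contrary to $b_1>0$.

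Choose $\delta>0$ such that $A:=\{\alpha\ge\delta,\ d\ge4\delta\}$ has $\rho(A)>0$, and put $\kappa:=\delta^2\rho(A)/4$. Suppose that $EL^2\le\kappa$, and let $\ell(\theta,x):=\int L(\theta,x,z)\,dR_\theta^n(z)$. Then $E\ell^2\le\kappa$. By Markov's inequality, the set
$$A':=A\cap\{\ell(\theta,x)\le\delta,\ \ell(\theta',x)\le\delta\}$$
has $\rho(A')\ge\rho(A)/2$. On $A'$ the triangle inequality gives $L(\theta,x,z)+L(\theta',x,z)\ge4\delta$ for every $z$, and so
$$\big(L(\theta,x,z)-\ell(\theta,x)\big)^2+\big(L(\theta',x,z)-\ell(\theta',x)\big)^2\ge2\delta^2 .$$
Integrate against $\prod_i(f_\theta\wedge f_{\theta'})(z_i)\,d\mu^n(z)$ and then against $\rho$ over $A'$. The result is
$$2E\Var(L|\theta,X_0)\ge\delta^{n+2}\rho(A)=4\kappa\delta^n .$$

(iv) Put $p_\theta(x):=R_\theta(\{1\}|x)$, and allow $n=0$, with $D_0=X_0$. The squared loss is now the squared error in estimating $p_\theta(X_0)$. So the posterior mean $m_n(X_0):=E(Y_0|D_n)$ is optimal, where the function $m_n$ depends on $Z_1,\dots,Z_n$. Hence $r_n=b_n$ and $b_0\le1/4$.

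Suppose that $b_n=b_{n+1}$ for some $n\ge0$. Then $E(Y_0|D_{n+1})=m_n(X_0)$. For $A\in\mathcal A_1$ and $i\in\{0,n+1\}$, let $\xi_i:=(Y_i-m_n(X_i))I_A(X_i)$. Conditioning on $D_{n+1}$ gives $E\xi_0\xi_{n+1}=0$. Given $(\theta,Z_1,\dots,Z_n)$, the two variables are independent and identically distributed. Their common conditional mean must therefore vanish:
$$\int_A(p_\theta-m_n)\varphi_\theta\,d\mu_1=0\quad\text{a.s.}$$
Letting $A$ run through a countable generating field, we get $b_n=0$. The case $n=0$ shows that $b_1=0$ or $b_1<b_0$. In either case $b_1<1/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ch}]
Enlarge the dominating measure so that it dominates $a$, and identify measures with their densities. On $\{a>0\}$ put $\xi:=(1-F/a)^+$ and $\bar\xi:=E\xi$. Both take values in $[0,1]$. Let
$$L:=\|F-a\|=\int\xi\,da,\qquad\beta:=EL=\int\bar\xi\,da,\qquad\lambda:=(EL^2)^{1/2},$$
so that $\lambda^2\le\beta\le\lambda$. Since $F\ge a(1-\xi)$ and $EF\ge a(1-\bar\xi)$, we have $F\wedge EF\ge a(1-\xi)(1-\bar\xi)$. Hence
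$$\|F-EF\|\le G:=\beta+(1-\beta)L-T,\qquad T:=\int(\xi-L)(\bar\xi-\beta)\,da .$$
Put $v:=\int(\bar\xi-\beta)^2da\le\beta$. Then $ET=v$. The Cauchy--Schwarz inequality gives $T^2\le vL(1-L)$, so $ET^2\le v\beta(1-\beta)$. Consequently
\begin{align*}
EG^2=(EG)^2+\Var G
&\le(2\beta-\beta^2-v)^2+2(1-\beta)^2(\lambda^2-\beta^2)+2v\beta(1-\beta)\\
&=\psi(\beta^2)-v(2\beta-v)+2(1-\beta)^2(\lambda^2-\beta^2)\\
&\le\psi(\beta^2)+2(1-\lambda^2)^2(\lambda^2-\beta^2).
\end{align*}
Finally,
$$\psi'(\lambda^2)-2(1-\lambda^2)^2=2(1-\lambda)\big((1-\lambda)^2+\lambda^3\big)\ge0 .$$
By concavity, $EG^2\le\psi(\beta^2)+\psi'(\lambda^2)(\lambda^2-\beta^2)\le\psi(\lambda^2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{block}]
If $\Gamma$ is the law of a random probability $F$ on a finite set, put
$$B(\Gamma):=\min_aE\|F-a\|^2,\qquad C(\Gamma):=E\|F-EF\|^2 .$$
We choose constants $K,\tau,\eta,q$ and a finite field $\mathbb F$, in that order.

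{\em Step 1: near equality in Lemma \ref{ch}.} Let $K\ge4$ and $\Omega_2=[K]^2$. For $y\in[K]^K$ put
$$F_y:=\Big(1-\frac1K\Big)\frac1K\sum_{i=1}^K\delta_{(i,y_i)}+\frac1K\Unif(\Omega_2).$$
For $0<\beta<1$ and $g\in[K]^K$, let $\Gamma_{\beta,g}$ be the law of $F_y$ when the $y_i$ are independent with laws $(1-\beta)\delta_{g_i}+\beta\Unif([K])$. By symmetry, $B$ and $C$ do not depend on $g$. If $W$ is the fraction of indices with $y_i\ne g_i$, then
\begin{gather*}
\|F_y-F_g\|=(1-1/K)W,\\
\|F_y-EF_y\|=(1-1/K)\big(1-(1-\beta)(1-W)-\beta/K\big).
\end{gather*}
As $K\to\infty$, $W\to\beta$ in probability. So $C(\Gamma_{\beta,g})\to\psi(\beta^2)$ and $\limsup B(\Gamma_{\beta,g})\le\beta^2$. Lemma \ref{ch} then forces $B(\Gamma_{\beta,g})\to\beta^2$. Put $\beta_n:=\sqrt{s_n}$, and fix $K$ such that
\begin{equation}\label{static}
|B(\Gamma_{\beta_n,g})-s_n|\le\gamma/2,\qquad|C(\Gamma_{\beta_n,g})-\psi(s_n)|\le\gamma/2\qquad(n\le N).
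\end{equation}

Fix $g^0\in[K]^K$, and let $a$ be a minimizer for $\Gamma:=\Gamma_{\beta_1,g^0}$. We may assume that $a\ge K^{-3}$ at every point. Indeed, every $F_y$ has this property. So raising $a$ to $K^{-3}$ where it is smaller, with mass taken from its excess over $K^{-3}$ elsewhere, does not decrease any overlap.

{\em Step 2: a law for which $a$ stays optimal after sampling.} Choose $0<\tau\le K^{-3}/2$ with $\big((1+\tau K^3)/(1-\tau K^3)\big)^k\le2$. Let $\Gamma'$ be the law of $F'=a+\tau(\delta_I-\delta_J)$, where $(I,J)$ is a uniform pair of distinct points of $\Omega_2$. After at most $k$ observations from $F'$, each pair has at most twice its prior probability.

Let $a'$ be any probability and put $\chi:=a'-a$. Then $\|a-F'\|=\tau$ and
$$\|a'-F'\|\ge\tau+\|\chi\|-|\chi(I)|-|\chi(J)| .$$
The posterior mean of the right side is at least $\tau+(1-8/K^2)\|\chi\|\ge\tau+\|\chi\|/2$. So, under $\Gamma'$ and under each of these posteriors,
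\begin{equation}\label{sticky}
E\|a'-F'\|^2-E\|a-F'\|^2\ge\tau\|a'-a\| .
\end{equation}
Under an arbitrary law the same difference is at least $-2\|a'-a\|$.

{\em Step 3: the model.} Put $\beta_{N+1}:=0$. Define a Markov chain $G_1,\dots,G_{N+1}$ in $[K]^K$ with $G_1=g^0$ as follows. From time $l$ to time $l+1$, each coordinate is independently kept with probability $(1-\beta_l)/(1-\beta_{l+1})$, and is otherwise redrawn uniformly. Then $G_1=\dots=G_k=g^0$. For $n\le N$, the law of $F_{G_{N+1}}$ given $G_1,\dots,G_n$ is $\Gamma_{\beta_n,G_n}$.

Let $\omega$ consist of the following independent elements: a type, which is {\em auxiliary} with probability $\eta$ and {\em ordinary} otherwise; a uniform point $u^*\in[q]$; and, for each $u\in[q]$, a copy $G^u$ of the chain and a probability $F_u'$ with law $\Gamma'$. Given $\omega$, a pair $(U,Y)$ is drawn as follows.
\begin{itemize}
\item Ordinary type: $U$ is uniform on $[q]$, and $Y$ given $U=u$ has law $F_{G^u_{N+1}}$.
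\item Auxiliary type: $U$ has law $\frac12\delta_{u^*}+\frac12\Unif([q])$, and $Y$ given $U=u$ has law $F_u'$.
\end{itemize}
Encode the secrets $S_l:=(G_l^u)_{u\in[q]}$, $1\le l\le N$, and $S_{N+1}:=\omega$ as elements of $\mathbb F$. Share each $S_l$, with independent randomness, by a polynomial $\pi_l$ of degree at most $l$ (see the Appendix). The parameter and the covariate are
$$\theta=(\omega,\pi_1,\dots,\pi_{N+1}),\qquad X=\big(U,V,\pi_1(V),\dots,\pi_{N+1}(V)\big),$$
where $V$ is uniform on $\mathbb F\setminus\{0\}$ and independent of $(\theta,U,Y)$.

The target $P$ is a function of $(\omega,U_0)$. If $V_0,\dots,V_n$ take exactly $d+1$ values, then the posterior of $\omega$ given $D_n$ is its conditional law given
\begin{equation}\label{info}
U_0,\qquad(U_i,Y_i)_{1\le i\le n},\qquad(S_l)_{l\le\min(d,N+1)} .
\end{equation}
In particular $P$ is known if $d>N$. By \eqref{occ}, $b_n\le\gamma^n$ for all $n>N$ once $\mathbb F$ is large.

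{\em Step 4: exact constancy.} Let $n\le k$. The secrets in \eqref{info} are then constants. If $U_0\notin\{U_1,\dots,U_n\}$, the posterior law of $P$ is a mixture of $\Gamma$ and $\Gamma'$, and $a$ is optimal for both.

Suppose instead that $U_0\in\{U_1,\dots,U_n\}$. Under the ordinary type, the observed value of \eqref{info} has probability at most $q^{-n-1}$. Under the auxiliary type, the case $u^*=U_0$ alone gives it probability at least $2^{-n-1}q^{-n}(2K^3)^{-n}$. So the posterior odds of the auxiliary type are at least
$$\eta\,q\,2^{-k-1}(2K^3)^{-k},$$
which exceeds $2/\tau$ for large $q$. Given that type, the posterior law of $P$ is $\Gamma'$ updated by at most $k$ observations. By \eqref{sticky} and the sentence following it, $a$ is again optimal. Thus $b_n=E\|P-a\|^2$ for every $n\le k$.

{\em Step 5: the approximations.} Let $n\le N$. Outside an event of probability at most $\eta+N/q+(N+1)^2/(|\mathbb F|-1)$, the points $V_0,\dots,V_n$ are distinct and $U_0\notin\{U_1,\dots,U_n\}$. The posterior law of $P$ is then
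$$(1-\zeta)\Gamma_{\beta_n,g}+\zeta\Gamma',\qquad g=G_n^{U_0},$$
where $\zeta$ is the posterior probability of the auxiliary type, so that $E\zeta=\eta$. This law and its mean are within total variation distance $\zeta$ of $\Gamma_{\beta_n,g}$ and its mean. Hence $B$ and $C$ change by at most $3\zeta$. It follows that $b_n$ and $r_n$ are within
$$4\eta+N/q+(N+1)^2/(|\mathbb F|-1)$$
of $B(\Gamma_{\beta_n,g})$ and $C(\Gamma_{\beta_n,g})$, respectively. We make this at most $\gamma/2$ and use \eqref{static}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mix}]
The set $\mathcal W$ of sequences $(w_j)_{j\ge k}$ with $0\le w_j\le\Delta t_j/H_j$ is closed in $\ell^1$, and its elements have sum at most $1$. Define
$$(Tw)_n:=\frac1{H_n}\Big(\Delta t_n-\sum_{j\ne n}w_j\Delta b_n^j\Big),\qquad n\ge k .$$
The inner sum lies in $[0,\varepsilon\Delta t_n]$, so $T$ maps $\mathcal W$ into itself. Also
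$$\|Tw-Tw'\|_{\ell^1}\le\sum_{n\ge k}\frac{\varepsilon\Delta t_n}{H_n}\,\|w-w'\|_{\ell^1}\le\varepsilon\|w-w'\|_{\ell^1}.$$
Let $w$ be the fixed point. The sequences $\sum_jw_jb_n^j$ and $t_n$ have equal decrements for $n\ge k$, and both have zero decrements for $n<k$. Both tend to $0$, the first by \eqref{cons} and dominated convergence. So they coincide.
\end{proof}

\begin{proof}[Proof of Lemma \ref{simple}]
Let $H=1/4$. Take a uniform random function $S:[q]\to\{0,1\}$, encode it in a large finite field $\mathbb F$, and share it by a polynomial $\pi$ of degree at most $j+1$. Let $X=(U,V,\pi(V))$ and $Y=S(U)$, with $U$ and $V$ independent and uniform on $[q]$ and $\mathbb F\setminus\{0\}$. The bit $S(U_0)$ is known if $U_0\in\{U_1,\dots,U_n\}$ or if $V_0,\dots,V_n$ take more than $j+1$ values. Otherwise its posterior is uniform. Hence
$$r_n=b_n=\tfrac14(1-1/q)^n\Pr\big(\#\{V_0,\dots,V_n\}\le j+1\big).$$
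Take $q$ large, then $\mathbb F$ large, and use \eqref{occ}.

Let $H=1$. Take a uniform polynomial $\pi$ of degree at most $j$ over a field with $p$ elements, and let $Y=(V,\pi(V))$ with $V$ uniform on the field. Put $d:=\#\{V_1,\dots,V_n\}$. If $d>j$, the target is known. If $d\le j$, then $\pi(v)$ has a uniform posterior at each unseen $v$, and $M_n^*$ has loss exactly $(1-d/p)(1-1/p)$.

No estimate does better in this case. Let $s\le d/p$ be its overlap with $P$ on the $d$ known points. Every other point lies in the support of $P$ with posterior probability at most $1/p$. So the expected overlap is at most $s+(1-s)/p$, and the expected loss is at least $(1-d/p)(1-1/p)$. By Jensen's inequality,
$$r_n=b_n=(1-1/p)^2\,E\big[(1-d/p)^2I_{\{d\le j\}}\big].$$
For $n\le j$ this tends to $1$ as $p\to\infty$. For $n>j$ we use \eqref{occ}, since $d\le j$ implies $\#\{V_0,\dots,V_n\}\le j+1$.
\end{proof}

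\section{Examples.}

\begin{example}
Let $\Theta=\{1,2,3\}$ and $Q=(\frac12,\frac14,\frac14)$. Let $X$ be uniform on $\{0,1\}$, and put $Y=1$ if $X=0$ and $Y=\theta$ if $X=1$. The target is known unless $X_0=1$ and $X_1=\dots=X_n=0$. On that event an estimate $a$ has posterior risk $\sum_iQ(i)(1-a_i)^2$. The posterior predictive estimate is $a=Q$, with value $13/32$. The estimate $a=(\frac35,\frac15,\frac15)$ has value $2/5$, which is minimal by the Cauchy--Schwarz inequality, since $\sum_i(1-a_i)=2$ and $\sum_i1/Q(i)=10$. Thus
$$b_n=\tfrac25\,2^{-n-1}<\tfrac{13}{32}\,2^{-n-1}=r_n\qquad\text{for every }n .$$
This contradicts Theorems 1 and 2 of Nogales (2022b) and the optimality assertions in Theorem 1(a),(b) of Nogales (2022d). The same change of estimate improves on the posterior predictive law of $(X,Y)$, so the unconditional assertion in Nogales (2022a) fails too. In the arXiv version of that paper, the proof of Theorem 1 selects an event that nearly attains the total variation distance and then treats it as fixed, although it depends on $\theta$.
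\end{example}

\begin{example}
The sequences $1/\log(n+2)$, $(n+1)^{-\alpha}$ with $\alpha>0$, and $2^{-n}$ are feasible with index $1$. By Theorem \ref{bin}, each is exactly the risk of the posterior predictive estimator in some model. By Theorem \ref{main}, $e^{-n^2}$ is not the minimal Bayes risk of any model. Nor is the sequence
$$t_{2m}=\frac1{2m+1},\qquad t_{2m-1}=t_{2m}+10^{-m^2}\qquad(m\ge1),$$
although it is strictly decreasing and asymptotic to $1/n$.
\end{example}

\begin{example}
Without domination, every nonincreasing sequence $(t_n)$ in $[0,1]$ with limit $0$ occurs. Let $J\ge0$ be an integer variable with $\Pr(J\ge n)=t_n$ for $n\ge1$, and let $\pi$ be a real polynomial of degree $J$ with independent standard normal coefficients. Put $\theta=(J,\pi)$, $X=(J,U)$ with $U$ uniform on $[0,1]$, and $Y=\pi(U)$. If $n>J$, the target $\delta_{\pi(U_0)}$ is known. If $n\le J$, the posterior of $\pi(U_0)$ has no atoms, so every estimator has loss $1$ almost surely. Hence $r_n=b_n=t_n$.
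\end{example}

\section{Appendix.}

Three elementary facts were used above.

1) (Efron and Stein (1981), in the form due to Steele (1986).) Let $Z_1,\dots,Z_n$ be independent and identically distributed, and let $L$ be a square integrable function of them. Let $L^{(i)}$ be its value when $Z_i$ is replaced by an independent copy. Then
$$\Var L\le\tfrac12\sum_{i=1}^nE(L-L^{(i)})^2 .$$

2) (Shamir (1979).) Let $S$ be a random element of a finite field. To {\em share} $S$ by a polynomial of degree at most $l$ is to form $\pi(v)=S+c_1v+\dots+c_lv^l$, where the $c_i$ are uniform and independent of each other and of everything else. The values of $\pi$ at $l+1$ distinct points determine $S$. Its values at $l$ or fewer distinct nonzero points are independent and uniform, conditionally on everything other than the $c_i$. Both statements follow from the invertibility of Vandermonde matrices.

3) Let $V_0,V_1,\dots$ be independent and uniform on a set of $p$ points. Given $j\ge1$ and $\gamma>0$, for all large $p$ we have
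\begin{equation}\label{occ}
\Pr\big(\#\{V_0,\dots,V_n\}\le j+1\big)\le\gamma^n\qquad\text{for every }n>j .
\end{equation}
Indeed, on this event some $j+1$ of the variables already show all the values. A union bound gives probability at most $2^{n+1}((j+1)/p)^{n-j}$, and $n-j\ge n/(j+1)$.

\section{References.}

\begin{itemize}
\item Attias, I., Hanneke, S., Kalavasis, A., Karbasi, A., Velegkas, G. (2024) Universal rates for regression: separations between cut-off and absolute loss, Proceedings of COLT 2024.
\item Birg\'e, L. (1986) On estimating a density using Hellinger distance and some other strange facts, Probability Theory and Related Fields 71, 271--291.
\item Bousquet, O., Hanneke, S., Moran, S., van Handel, R., Yehudayoff, A. (2021) A theory of universal learning, Proceedings of STOC 2021.
\item Chen, Q., He, C., Jiang, L., Wang, Q. (2009) Average entropy functions, Proceedings of ISIT 2009.
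\item Cover, T.M., Hart, P.E. (1967) Nearest neighbor pattern classification, IEEE Transactions on Information Theory 13, 21--27.
\item Devroye, L. (1983) On arbitrarily slow rates of global convergence in density estimation, Z. Wahrscheinlichkeitstheorie verw. Gebiete 62, 475--483.
\item Efron, B., Stein, C. (1981) The jackknife estimate of variance, Annals of Statistics 9, 586--596.
\item H{\o}gsgaard, M.M., Rebeschini, P., Wegel, T. (2026) Reconciling universal and uniform learning with $Q$-aggregation, arXiv:2609.05041.
\item Le Cam, L. (1974) On the information contained in additional observations, Annals of Statistics 2, 630--649.
\item Moscarini, G., Smith, L. (2002) The law of large demand for information, Econometrica 70, 2351--2366.
\item Nogales, A.G. (2022a) On Bayesian estimation of densities and sampling distributions: the posterior predictive distribution as the Bayes estimator, Statistica Neerlandica 76, 236--250; arXiv:2008.00683.
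\item Nogales, A.G. (2022b) Optimal Bayesian estimation of a regression curve, a conditional density, and a conditional distribution, Mathematics 10(8), 1213; arXiv:2110.13427.
\item Nogales, A.G. (2022d) The Bayes estimator of a conditional density: consistency, arXiv preprint, June 2022.
\item Shamir, A. (1979) How to share a secret, Communications of the ACM 22, 612--613.
\item Steele, J.M. (1986) An Efron--Stein inequality for nonsymmetric statistics, Annals of Statistics 14, 753--758.
\item Xu, A., Raginsky, M. (2022) Minimum excess risk in Bayesian learning, IEEE Transactions on Information Theory 68; arXiv:2012.14868.
\end{itemize}

\end{document}
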